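# Nonlinear Pricing with a Misperceived Marginal Price: Sharp Welfare Limits under Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murillo Taborda (2021) shows that, with quadratic costs, a misperceived marginal price does not reduce the welfare a regulator can reach. This paper determines how much of that conclusion survives under general convex costs. Consumers perceive a weighted average of inframarginal prices, and raise consumption from zero until marginal utility meets it. If a tail index of the weights is at most $\kappa$, pricing unit $q$ at the marginal cost of unit $(1+\kappa)q$ yields at least $1/(1+\kappa)$ of first-best welfare. Over general type distributions, this constant is exact for every scale-free perception that coexists with the correct one, when perception may be correlated with type. For nonnegative, nondecreasing marginal prices it is exact even with a single scale-free perception, under two support conditions. If a share $\lambda\ge(\sqrt5-1)/2$ of each type responds to the average price and the rest to the marginal price, the exact guarantee is $\lambda$. Finally, even with uniform types and quadratic utility, two perceptions with the same arbitrarily small mean lag can hold every price scheme to an arbitrarily small share of first-best welfare.

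**Highlights**

- A rescaled marginal-cost scheme guarantees $1/(1+\kappa)$ of first-best welfare for every convex cost, and the constant cannot be improved.
- If all consumers respond to the average price, nonnegative and nondecreasing marginal prices guarantee exactly one half of first-best welfare over general costs and type distributions.
- Without quadratic costs, a small mean lag gives no positive guarantee when perceptions differ.
- Suppose types are uniform, mean lags are at most $a$, and efficient quantities lie within a factor $a^{-2s}$, where $s>0$ is not an integer. The guarantee then tends to $1/\lceil s\rceil$ as $a\to0$.

## 1 Introduction

Marginal-cost pricing is efficient because the buyer compares the value of one more unit with its price. Households facing nonlinear tariffs often use another number, such as the average price, in which the prices of earlier units also count. A regulator who knows this can try to distort the tariff until the perceived price equals marginal cost.

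Murillo Taborda (2021) shows that this correction is perfect in a model with uniform types, quadratic utility and quadratic cost. It uses only the mean lag $a_1$ of the perception, and maximal welfare does not depend on $a_1$. That paper concludes that, under its functional forms, the bias is irrelevant for welfare policy. The marginal cost of electricity or water, however, often rises in steps, and households do not all read a tariff in the same way. It is therefore natural to ask how far the conclusion can be extended.

This paper answers the question with matching upper and lower bounds on the attainable share of first-best welfare. In all the negative results the regulator knows the cost function and the joint distribution of types and perceptions, and has no revenue requirement. The results bear on two topics:

- **Increasing-block tariffs.** A single scale-free perception can be corrected almost perfectly, unless it looks only at the first unit. The correction may require marginal prices that fall or become negative. Without such prices, and under two support conditions, the exact guarantee is $1/(1+\kappa)$, where $\kappa$ measures the weight placed on units far below current consumption.
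- **Heterogeneous perceptions.** When two perceptions coexist, unrestricted schemes also fail. The same constant is exact, and there is no positive guarantee in terms of $a_1$ alone.

**Organization of the paper.** Section 2 reviews the literature. Subsection 3.1 sets up the model, and Subsection 3.2 gives the positive results. Subsections 3.3 and 3.4 show that the guarantee is sharp. Subsection 3.5 returns to uniform types and finds how small the bias must be for it to be harmless. The proofs are in the Appendix.

## 2 Literature review

Liebman and Zeckhauser (2004) propose that people facing complicated schedules substitute average prices for marginal ones. Ito (2014) finds this behavior in electricity demand and estimates the perceived price as a weighted average of marginal prices. Shaffer (2020) finds that perceptions differ across households, with about 85% responding to the average price and 7% to the marginal price.

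Martimort and Stole (2020) characterize monopoly pricing under average-price bias. Murillo Taborda (2021), the closest work, allows arbitrary weights and optimizes over quadratic schemes. Proposition 3.3.1 of that paper is the welfare result examined here. The perception model and the adjustment rule below come from these papers, and the unit-by-unit accounting in Subsection 3.5 is the demand-profile method of Wilson (1993).

It is known that heterogeneous mistakes are harder to correct than a common one. Taubinsky and Rees-Jones (2018) and Farhi and Gabaix (2020) show this for inattention to taxes. Brown and Marden (2017) give worst-case bounds for congestion tolls when users differ in price sensitivity. I know of no earlier worst-case welfare bound for perceptions that average inframarginal prices.

The scheme of Proposition 3.2.2 has an antecedent. Blum, Gupta, Mansour and Sharma (2011) price the $k$-th copy of a good at the cost of the $2k$-th copy, and note that other factors can be used. Their buyers are rational and arrive online, and the guarantees of that rule require restricted cost functions. What is new here is the link between the factor and the perception, the guarantee for every convex cost, and its optimality. The examples below give many scales equal weight, in the spirit of the equal-revenue examples of auction theory.

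## 3 Model

### 3.1 Model setup

A consumer of type $\theta\ge0$ has utility $u(q)=\theta q+h(q)$. The function $h$ is $C^2$ and strictly concave, with $h(0)=0$ and $h'(q)\to-\infty$. Serving her costs $C(q)$, where $C$ is $C^2$, convex and nondecreasing, with $C(0)=0$. The total surplus is $s_\theta(q)=u(q)-C(q)$, and $q^*(\theta)$ is its unique maximizer.

A *price scheme* is $P(q)=\int_0^qP'(y)\,dy$, where $P'$ is a locally bounded Borel function of any sign, specified at every $q\ge0$. It is *increasing-rate* if $P'$ is nonnegative and nondecreasing. This class contains all increasing-block tariffs with nonnegative rates.

A *perception* is a family $T=(T_q)$ of random variables in $[0,1]$. The perceived marginal price is
$$\widetilde{P'}(q)=\mathbb E\,[P'(qT_q)].$$
In the notation of Murillo Taborda (2021), $T_q=1-\epsilon/q$ with $\epsilon\sim F_q$. A perception is *scale-free* if the law of $T_q$ does not depend on $q$. It then satisfies Assumption 3.2.1 of that paper, with *mean lag* $a_1=\mathbb E[1-T]$. *Rational* consumers have $T\equiv1$. *Average-price* consumers have $T$ uniform on $[0,1]$.

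A consumer *passes* the quantity $q$ if $u'(q)>\widetilde{P'}(q)$. She raises her consumption from zero for as long as this holds, so she buys
$$q(\theta)=\inf\{q\ge0:\ \theta+h'(q)\le\widetilde{P'}(q)\}.\tag{3.1.1}$$
This is nondecreasing in $\theta$. Infinite consumption has surplus $-\infty$.

Murillo Taborda (2021) considers schemes for which $\widetilde{P'}-h'$ is increasing. When it is strictly increasing, (3.1.1) is the only rest point of the adjustment process. This is always so for an increasing-rate scheme and a scale-free perception. For other schemes, (3.1.1) selects the first rest point, for rational consumers as well. The results on unrestricted schemes refer to this selection.

A *market* consists of $h$, $C$ and finitely many groups of consumers. Each group has a population share, a perception, and a non-atomic, compactly supported distribution of types. A market is *uniform* if types are uniform on the same interval $[\theta_0,\theta_1]$ in every group. Welfare is $W(P)=\mathbb E[s_\theta(q(\theta))]$, averaged over groups and types. First-best welfare is $W^*=\mathbb E[s_\theta(q^*(\theta))]$, assumed positive.

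**Definition 3.1.1.** The *efficiency* of a market is $\mathcal E=\sup_PW(P)/W^*$. The same supremum over increasing-rate schemes is $\mathcal E^+$.

A prohibitive flat price gives zero welfare, so $0\le\mathcal E^+\le\mathcal E\le1$.

**Definition 3.1.2.** The *tail index* of a perception is
$$\kappa(T)=\sup_{q>0}\ \sup_{0<t<1}\ \frac{1-t}{t}\,\Pr(T_q\le t)\in[0,\infty].$$
We set $1/(1+\infty)=0$.

The benchmark is the quadratic case. If $C'(q)=c_1+c_2q$ and all perceptions have the same mean lag $a_1<1$, then Murillo Taborda's scheme $P'(q)=c_1+c_2q/(1-a_1)$ gives $\widetilde{P'}=C'$ in every group. Hence $\mathcal E^+=1$.

### 3.2 Welfare that can always be attained

With one perception and unrestricted schemes, quadratic costs are not needed.

**Proposition 3.2.1.** *If all consumers share a scale-free perception with $\Pr(T>0)>0$, then $\mathcal E=1$.*

*Proof:* Appendix A.1. ∎

The next result allows perceptions to differ and to vary with $q$, and it uses an increasing-rate scheme.

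**Proposition 3.2.2.** *Let $0\le\kappa<\infty$ and $\rho=1/(1+\kappa)$. Under the scheme $P(q)=\rho\,C(q/\rho)$, every consumer whose perception has tail index at most $\kappa$ satisfies*
$$s_\theta(q(\theta))\ge\rho\,s_\theta(q^*(\theta)).$$
*In particular, $\mathcal E^+\ge1/(1+\kappa)$ in every market of such consumers.*

*Proof:* Appendix A.2. ∎

The scheme requires no knowledge of utility or of the distribution of types. It never runs a deficit, because convexity gives $\rho C(q/\rho)\ge C(q)$. For any mixture of rational and average-price consumers, $P(q)=C(2q)/2$ secures half of first-best welfare.

### 3.3 Increasing-rate schemes with a representative consumer

A regulator who knows the market and faces only one perception might hope to do better. With increasing rates, this is impossible in the worst case.

**Proposition 3.3.1.** *Let $T$ be scale-free, with $\Pr(T=0)=0$ and $\Pr(T>r)>0$ for every $r<1$. Over markets in which every consumer has perception $T$,*
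$$\inf\mathcal E^+=\frac1{1+\kappa(T)}.$$
*The infimum is unchanged if $h$ is required to be quadratic.*

*Proof:* Appendices A.3 and A.4. ∎

Neither support condition can be dropped. If $T\equiv t>0$, the rate $C'(q/t)$ is first-best. If $T$ is $0$ with probability $a<1$ and $1$ otherwise, the rate $C'(0)+(C'(q)-C'(0))/(1-a)$ is first-best.

The following four laws are among those listed by Murillo Taborda (2021). They all have $a_1=1/2$, so quadratic schemes cannot distinguish them.

| Law of $T$ | $\Pr(T\le t)$ | $\kappa(T)$ | $\inf\mathcal E^+$ |
|---|---|---|---|
| Symmetric triangular | $2t^2$ for $t\le\frac12$, then $1-2(1-t)^2$ | $1/2$ | $2/3$ |
| Uniform (average price) | $t$ | $1$ | $1/2$ |
| U-quadratic | $3t-6t^2+4t^3$ | $3$ | $1/4$ |
| Arcsine | $\frac2\pi\arcsin\sqrt t$ | $\infty$ | $0$ |

The supremum defining $\kappa$ is reached at $t=1/2$ in the first row, and as $t\to0$ in the others. Giving a law weight $\beta$ and the rational perception weight $1-\beta$ multiplies both $a_1$ and $\kappa$ by $\beta$. Thus a weight $\beta$ on the average price gives exactly $1/(1+\beta)$. Any positive weight on the arcsine law gives zero.

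The reason can be seen with a marginal cost that is $0$ up to one unit and $1$ afterwards. Consumers with very low values are served only on units that are almost free. Consumers with values just above $1$ should buy a great deal, and do so only if the rate never rises much above $1$. Suppose the regulator serves the latter and makes the first $x$ units free. A consumer with value $1-\gamma$, where $\gamma<\Pr(T\le t)$, then keeps buying until $x/t$. With suitable population weights, her waste cancels the gain on the low types, whatever $x$ is. The proof repeats this conflict at many scales, so that a high rate at one scale shuts down all larger ones.

### 3.4 Arbitrary schemes with heterogeneous perceptions

With two perceptions, removing all restrictions on the scheme does not improve the guarantee.

**Proposition 3.4.1.**

1. *Let $T$ be any scale-free perception. Consider markets with a rational group and a group with perception $T$, whose type distributions may differ. Over these markets, $\inf\mathcal E=1/(1+\kappa(T))$.*
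2. *Let $0<\kappa<\infty$. Over uniform markets in which all perceptions have tail index at most $\kappa$, $\inf\mathcal E=1/(1+\kappa)$.*

*Both infima are unchanged if $h$ is required to be quadratic.*

*Proof:* Appendices A.3 and A.5. ∎

Part 1 shows that Proposition 3.2.2 is sharp for each scale-free perception separately. Part 2 shows that its constant cannot be raised by assuming that types are uniform and independent of perception.

Consider next the mixed population in Subsection 3.5 of Murillo Taborda (2021). A share $\lambda$ responds to the average price, the rest are rational, and both groups have the same type distribution. Let $e(\lambda)$ be the infimum of $\mathcal E$ over these markets.

**Proposition 3.4.2.** *For $0<\lambda<1$,*
$$\max\{\lambda,1-\lambda\}\le e(\lambda)\le\max\Big\{\lambda,\frac1{1+\lambda}\Big\}.$$
*In particular, $e(\lambda)=\lambda$ whenever $\lambda\ge(\sqrt5-1)/2$.*

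*Proof:* Appendices A.3 and A.6. ∎

When average-price consumers are as common as Shaffer (2020) estimates, the regulator can therefore guarantee no more than their part of first-best welfare. For small $\lambda$ the bounds give $e(\lambda)=1-\lambda+O(\lambda^2)$. I have not determined the exact value for $\lambda<(\sqrt5-1)/2$.

### 3.5 Small bias with uniformly distributed types

The type distributions built for Propositions 3.3.1, 3.4.1(1) and 3.4.2 do not satisfy the log-concavity assumption of Murillo Taborda (2021). This subsection keeps that paper's uniform types and its measure of bias.

A uniform market has *span* at most $R$ if $q^*(\theta_1)\le R\,q^*(\theta_0)$. Let $\mathcal U(a,R)$ be the set of such markets in which $\mathbb E[1-T_q]\le a$ for every group and every $q$. Let $e_U(a,R)$ be the infimum of $\mathcal E$ over $\mathcal U(a,R)$.

**Proposition 3.5.1.** *Let $0<a\le1/2$ and $R>1$.*

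1. *For every integer $n\ge1$, every market in $\mathcal U(a,R)$ satisfies*
$$\mathcal E^+\ge\frac1n-7\,\big(a^2R^{1/n}\big)^{1/3}.$$
2. *For every integer $n\ge2$ there is a constant $c_n$, depending only on $n$, with the following property. If $a^2R^{1/(n-1)}\ge8$, some market in $\mathcal U(a,R)$ satisfies*
$$\mathcal E\le\frac1n+c_n\big(a^2R^{1/(n-1)}\big)^{-1/6}.$$
*This market has quadratic $h$ and two scale-free perceptions, both with mean lag exactly $a$.*

*Consequently, $\lim_{R\to\infty}e_U(a,R)=0$ for each such $a$, and for every non-integer $s>0$,*
$$\lim_{a\to0}e_U(a,a^{-2s})=\frac1{\lceil s\rceil}.$$

*Proof:* Appendix A.7. ∎

The population in part 2 would reach the first best under any quadratic cost, since its two groups share the same $a_1$. Changing only the cost function takes the efficiency from one to almost zero, however small the bias. The benchmark does survive approximately when $a^2R$ is small. Beyond that range, the limiting guarantee falls in steps through $1/2,1/3,1/4,\dots$

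## A Appendix

### A.1 Proof of Proposition 3.2.1

Let $\theta_1$ be the largest type. Fix $L>q^*(\theta_1)$ and $0<\delta<C'(L)-\theta_1-h'(L)$. By the Weierstrass theorem, some polynomial $\sum_kb_kq^k$ is within $\delta$ of $C'$ on $[0,L]$. The scheme $P'(q)=\sum_kb_kq^k/\mathbb E[T^k]$ has this polynomial as its perceived price. Nobody passes $L$.

If $q(\theta)>q^*(\theta)$, the consumer passes every point in between, so $-\delta\le s_\theta'\le0$ there. If $q(\theta)<q^*(\theta)$, continuity gives $s_\theta'(q(\theta))\le\delta$, so $0\le s'_\theta\le\delta$ in between. Hence $W(P)\ge W^*-\delta L$. Let $\delta\to0$. ∎

### A.2 Proof of Proposition 3.2.2

Here $P'(q)=C'(q/\rho)$. We first show that, for $x>0$ and $0\le z\le x$,
$$(x-\rho z)\,\widetilde{P'}(x)\ge C(x)-\rho\,C(z).\tag{A.1}$$
We have
$$C(y)=C'(0)y+\int_0^\infty(y-k)_+C''(k)\,dk,\qquad \widetilde{P'}(x)=C'(0)+\int_0^\infty\Pr(xT_x>\rho k)\,C''(k)\,dk.$$
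The terms in $C'(0)$ cancel in (A.1). Since $C''\ge0$, it suffices to prove for each $k>0$ that
$$(x-\rho z)(1-G)\ge(x-k)_+-\rho(z-k)_+,\qquad\text{where } t=\rho k/x,\quad G=\Pr(T_x\le t).$$
If $k\ge x$, the right side is zero. If $k<x$, then $t<1$, and the left side minus the right side equals
$$k-Gx-\rho\big(\min\{z,k\}-Gz\big)\ \ge\ k-Gx-\rho k(1-G)=\rho k\Big(\kappa-G\,\frac{1-t}{t}\Big)\ge0.$$
This proves (A.1).

Write $q=q(\theta)$ and $q^*=q^*(\theta)$. Consumption is finite because $\widetilde{P'}\ge0$ and $h'\to-\infty$. For $x<\rho q^*$,
$$u'(x)\ge u'(x/\rho)>C'(x/\rho)\ge\widetilde{P'}(x),$$
so $q\ge\rho q^*$. If $q\le q^*$, the result follows from the concavity of $s_\theta$ and $s_\theta(0)=0$.

If $q>q^*$, take $x\in(q^*,q)$ and put $v=u'(x)>\widetilde{P'}(x)$. The function $f(y)=u(y)-vy$ is nondecreasing on $[0,x]$, and $f(0)=0$. By (A.1),
$$s_\theta(x)-\rho s_\theta(q^*)=\big[f(x)-\rho f(q^*)\big]+\big[v(x-\rho q^*)-C(x)+\rho C(q^*)\big]\ge0.$$
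Let $x\uparrow q$. ∎

### A.3 A family of cost functions

Take an integer $n\ge2$, a number $0<\eta\le1/4$, and $M\ge\eta^{-2}$. Put $d_j=\eta^j$ and $K_j=M^j$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[1+\eta,\infty)$. Define
$$C'(q)=1-\sum_{j=1}^nd_j\,\phi(q/K_j),\qquad h(q)=-\frac{d_{n+1}}{2K_{n+1}}\,q^2.\tag{A.2}$$
The cost is smooth, increasing and convex. Also $|h'|\le d_{n+1}$ on $[0,K_{n+1}]$.

**Levels and cohorts.** At *level* $j\in\{1,\dots,n\}$, measure quantity in units of $K_j$ and surplus in units of $d_jK_j$. Thus put
$$\sigma(x)=\frac{s_\theta(xK_j)}{d_jK_j},\qquad g_j(x)=\frac{1-P'(xK_j)}{d_j}.$$
A *cohort* at level $j$ with parameter $\zeta\in(0,2]$ and weight $w$ is a mass $w/(d_jK_j)$ of types $\theta=1-\zeta'd_j$, with $\zeta'$ uniform on $[\zeta+2\eta,\zeta+3\eta]$. Its welfare is $w$ times its average $\sigma$. Normalizing the total mass to one does not affect efficiency.

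For a member of the cohort with a scale-free perception $T$, the bound on $h'$ gives
$$\text{she passes }x\ \Rightarrow\ \mathbb E\,g_j(xT)>\zeta;\qquad \mathbb E\,g_j(xT)>\zeta+4\eta\ \text{ and }\ x\le M\ \Rightarrow\ \text{she passes }x.\tag{A.3}$$

Now consider $q-C(q)$ in the units of level $j$. Term $j$ of (A.2) contributes between $\min\{x,1\}$ and $\min\{x,1+\eta\}$. The later terms contribute between $0$ and $2\eta x$. The earlier terms contribute between $0$ and $(1+\eta)\sum_{l\ge1}(\eta M)^{-l}\le2/(\eta M)$. Therefore
$$\sigma(x)\le\min\{x,1+\eta\}-\zeta x+\frac2{\eta M},\qquad\sigma(1)\ge1-\zeta-4\eta.\tag{A.4}$$
Since $2/(\eta M)\le2\eta$, for $\zeta<1$ we get
$$\sigma(x)\le(1-\zeta)\min\{x,1\}+3\eta,\qquad\sigma(x)\le1-\zeta x+3\eta,\qquad|\max\sigma-(1-\zeta)|\le4\eta.\tag{A.5}$$

**Open and closed levels.** Given a scheme, let $Q=\inf\{q\ge0:P'(q)>1\}\in[0,\infty]$. Level $j$ is *open* if $Q\ge K_j\sqrt M$ and *closed* if $Q\le K_j/\sqrt M$. At most one level is neither.

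At an open level, $g_j\ge0$ on $[0,\sqrt M)$. Since $u'\le1$, no rational consumer buys more than $Q$. At a closed level she therefore buys at most $\eta$, in the units of that level.

**Two cohorts.** Fix $t,\gamma,\varepsilon\in(0,1)$ and assume $\eta\le t$. At each level place:

- a *low* cohort, with parameter $1-\varepsilon$ and weight $\gamma/(t\varepsilon)$;
- a *high* cohort, with parameter $\gamma$ and weight $1$.

Put $A=1+\gamma(1-t)/t$. Let $x_j$ be the smaller of $1$ and the supremum of consumption in the low cohort of level $j$. Until the end of Appendix A.5, constants in $O(\eta)$ depend only on $t,\gamma,\varepsilon$.

**Lemma A.3.1.** *The first-best welfare of the two cohorts of level $j$ is $A+O(\eta)$. Their welfare under $P$ is at most $1+O(\eta)$ in each of the following cases:*

1. *$x_j\le\eta$.*
2. *The level is open, the high cohort has a scale-free perception $T$, and there are $r\in(0,1]$ and $b>0$ such that $g_j\ge b$ on $[0,rx_j)$ and $b\Pr(T\le rt)>\gamma+4\eta$.*

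*Proof.* By (A.5), first-best welfare is $\gamma/t+1-\gamma+O(\eta)=A+O(\eta)$. Also by (A.5), the low cohort yields at most $\gamma x_j/t+O(\eta)$ and the high cohort at most $1+3\eta$. This settles case 1.

In case 2, take $0\le y<x_j/t$. Then $y<\sqrt M$, so $g_j(yT)\ge0$. On the event $T\le rt$ we have $yT<rx_j$, so $g_j(yT)\ge b$. By (A.3), every high consumer passes $y$. She therefore buys at least $x_j/t$, and her $\sigma$ is at most $1-\gamma x_j/t+3\eta$. Adding the two cohorts cancels the terms in $x_j$. ∎

Suppose each level has first-best welfare $A+O(\eta)$, and each open or closed level yields at most $1+O(\eta)$. Then, for small $\eta$,
$$\frac{W(P)}{W^*}\le\frac1A+\frac1n+O(\eta).\tag{A.6}$$
Finally, if $T$ is scale-free and $\kappa(T)>0$, then
$$\sup\{A:\ 0<t<1,\ 0<\gamma<\Pr(T<t)\}=1+\kappa(T),\tag{A.7}$$
because $\Pr(T<t')\ge\Pr(T\le t)$ for every $t'>t$.

### A.4 Proof of Proposition 3.3.1

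The lower bound is Proposition 3.2.2, and is trivial if $\kappa(T)=\infty$. For the upper bound we may assume $\kappa(T)>0$. Choose the parameters in the following order.

1. Fix $t\in(0,1)$ and $0<\gamma<\Pr(T<t)$. Choose $r\in(0,1)$ with $\Pr(T\le rt)>\gamma$, and put $\mu=\Pr(T>r)>0$.
2. Choose $\varepsilon\in(0,1)$ so that $b=1-4\varepsilon/\mu$ satisfies $b\Pr(T\le rt)>\gamma$.
3. Fix $n$. Take $\eta\le\min\{t,\gamma,1-\varepsilon,\varepsilon/4\}$ with $b\Pr(T\le rt)>\gamma+4\eta$.
4. Choose $\delta\in(0,1)$ with $\Pr(T\le\delta/\eta)\le\eta d_n$. This is possible because $\Pr(T=0)=0$.
5. Put $w_0=A/(\varepsilon\delta)$. Take $M\ge\max\{\eta^{-2},\delta^{-2},2w_0\eta^{-2}\}$.

At each level, add to the low and high cohorts a third cohort, with parameter $1+\varepsilon$ and weight $w_0$. Its role is to penalize deep discounts. Everybody has perception $T$.

By (A.4), members of the third cohort satisfy
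$$w_0\,\sigma(x)\le-Ax/\delta+\eta.\tag{A.8}$$
This cohort never yields more than $\eta$, so each level still has first-best welfare $A+O(\eta)$.

Fix an increasing-rate scheme and a level $j$, and write $g=g_j$. Then $g$ is nonincreasing, and $g\le1/d_n$ because $P'\ge0$. By the choice of $\delta$,
$$\mathbb E\big[g(yT)_+\,\mathbf 1\{yT\le\delta\}\big]\le\eta\qquad\text{for all }y\ge\eta.\tag{A.9}$$

*Closed levels.* Here $g<0$ on $(\delta,\infty)$, since $M^{-1/2}\le\delta$. By (A.9), $\mathbb E\,g(\eta T)\le\eta\le1-\varepsilon$, so no low consumer passes $\eta$. Case 1 of Lemma A.3.1 bounds the welfare of the level by $1+O(\eta)$.

*Open levels.* If every member of the third cohort buys at least $\delta$, then (A.8) bounds the welfare of the whole level by $O(\eta)$. Otherwise some member fails to pass a point $y_0<\delta$. By monotonicity and (A.3),
$$g(y)\le g(y_0)\le\mathbb E\,g(y_0T)\le1+\varepsilon+4\eta\le1+2\varepsilon\qquad\text{for all }y\ge\delta.$$

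If $x_j\le\eta$, case 1 of the lemma applies. If not, take $y\in[\eta,x_j)$, which some low consumer passes. Split the expectation over the events $\{T>r\}$, $\{T\le r,\ yT>\delta\}$ and $\{T\le r,\ yT\le\delta\}$. This gives
$$1-\varepsilon<\mathbb E\,g(yT)\le\mu\,g(ry)+(1-\mu)(1+2\varepsilon)+\eta.$$
Hence $g(ry)\ge1-4\varepsilon/\mu=b$. By monotonicity $g\ge b$ on $[0,rx_j)$, and case 2 of the lemma applies.

Thus (A.6) holds for every increasing-rate scheme. Let $\eta\to0$, then $n\to\infty$, and use (A.7). ∎

### A.5 Proof of Proposition 3.4.1

Both lower bounds follow from Proposition 3.2.2, or are trivial.

*Part 1.* Assume $\kappa(T)>0$. Fix $t\in(0,1)$ and $0<\gamma<\Pr(T<t)$. Choose $\varepsilon$, and then $\eta\le\min\{t,1/4\}$, so that $(1-\varepsilon)\Pr(T\le t)>\gamma+4\eta$. Use the market of Appendix A.3 with $M=\eta^{-2}$. Let the low cohorts be rational, and give the high cohorts perception $T$.

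Take any scheme. At a closed level $x_j\le\eta$, so case 1 of Lemma A.3.1 applies. At an open level, each $y<x_j$ is passed by a rational low consumer, so $g_j>1-\varepsilon$ on $[0,x_j)$. Case 2 applies with $r=1$ and $b=1-\varepsilon$. Hence (A.6) holds for every scheme. Let $\eta\to0$, then $n\to\infty$, and use (A.7).

*Part 2.* Put $\rho=1/(1+\kappa)$ and take $0<\varepsilon<1/2$. Let types be uniform on $[0,1]$, with
$$h(q)=-\varepsilon q^2/8,\qquad C(q)=4\varepsilon^{-6}(q-1)_+^3.$$
A share $\varepsilon$ of consumers has $T\equiv\rho$, whose tail index is $\kappa$. The others are rational. Utility never exceeds $2/\varepsilon$. Surplus never exceeds $2$, since $q^*\le2$. Giving everyone one unit shows that $W^*\ge1/2-\varepsilon/8$.

Suppose the rational type $1-\varepsilon$ buys more than $\rho(1+\varepsilon)$. Then $P'<1-\varepsilon$ on $[0,\rho(1+\varepsilon)]$. Biased types above $1-\varepsilon/2$ have $u'\ge1-\varepsilon$ on $[0,2]$, so they buy at least $1+\varepsilon$. Their mass is $\varepsilon^2/2$, and so
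$$W(P)\le2/\varepsilon-(\varepsilon^2/2)\cdot4\varepsilon^{-3}=0.$$

Otherwise, all rational types below $1-\varepsilon$ buy at most $\rho(1+\varepsilon)$, and together yield at most $\rho(1+\varepsilon)/2$. The remaining consumers have mass at most $2\varepsilon$. Hence $W(P)\le\rho/2+5\varepsilon$ for every scheme. Let $\varepsilon\to0$. ∎

### A.6 Proof of Proposition 3.4.2

*Lower bound.* Under $P(q)=qC'(q)$, average-price consumers buy $q^*(\theta)$. Rational consumers face $P'\ge C'$, so they buy at most $q^*(\theta)$ and yield nonnegative surplus. Thus $\mathcal E\ge\lambda$.

Under $P=C$, rational consumers buy $q^*(\theta)$. An average-price consumer satisfies $u(x)/x\ge u'(x)>C(x)/x$ for $0<x<q(\theta)$, so she yields nonnegative surplus. Thus $\mathcal E\ge1-\lambda$.

*Upper bound.* Take $0<\varepsilon<1/4$, and use (A.2) with $\eta=\varepsilon^2/5$ and $M=\eta^{-2}$. At each level place a low cohort with parameter $1-\varepsilon$ and weight $\lambda/\varepsilon$, and a high cohort with parameter $\varepsilon$ and weight $1$. A share $\lambda$ of every type responds to the average price. Constants in $O(\varepsilon)$ are absolute. By (A.5), each level has first-best welfare $1+\lambda+O(\varepsilon)$.

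At a closed level, rational consumers buy at most $\eta$ and yield at most $O(\varepsilon)$. The level therefore yields at most $\lambda(1+\lambda)+O(\varepsilon)$.

At an open level, let $x$ be the smaller of $1$ and the supremum of consumption in the low cohort. That cohort yields at most $\lambda x+O(\varepsilon)$. Write $\bar g(y)$ for the average of $g_j$ on $[0,y]$, with $\bar g(0)=g_j(0)$.

For $y<x$, some low consumer passes every point of $[0,y]$. Whichever perception she has, (A.3) gives $\bar g(y)\ge1-\varepsilon>\varepsilon+4\eta$. In particular $\int_0^xg_j\ge(1-\varepsilon)x$.

For $x\le y<(1-2\varepsilon)x/\varepsilon$ we have $y<\sqrt M$, so $g_j\ge0$ on $[x,y]$ and
$$\bar g(y)\ge\frac{(1-\varepsilon)x}{y}>\frac{\varepsilon(1-\varepsilon)}{1-2\varepsilon}\ge\varepsilon+\varepsilon^2>\varepsilon+4\eta.$$
So the average-price members of the high cohort buy at least $(1-2\varepsilon)x/\varepsilon$. By (A.5), they have $\sigma\le1-x+O(\varepsilon)$. The level yields at most
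$$\lambda x+(1-\lambda)+\lambda(1-x)+O(\varepsilon)=1+O(\varepsilon).$$

At most one level is neither open nor closed. Therefore $\mathcal E\le\max\{\lambda,1/(1+\lambda)\}+1/n+O(\varepsilon)$. Let $\varepsilon\to0$ and $n\to\infty$. Finally, $\lambda\ge1/(1+\lambda)$ exactly when $\lambda\ge(\sqrt5-1)/2$. ∎

### A.7 Proof of Proposition 3.5.1

Put $\Delta=\theta_1-\theta_0$, $z=\theta_1-\theta$ and $v(q)=\theta_1+h'(q)-C'(q)$. Then $z$ is uniform on $[0,\Delta]$, the function $v$ is decreasing, and $s_\theta'(q)=v(q)-z$.

**Part 1.** Let $\delta=(a^2R^{1/n})^{1/3}$. We may assume $\delta\le1/7$, since otherwise the bound is negative. Then $a\le\delta^{3/2}\le\delta$.

Write $\underline q=q^*(\theta_0)$ and $\bar q=q^*(\theta_1)$. Both are positive, because $W^*>0$ and the span is finite. So $v(\underline q)=\Delta$ and $v(\bar q)=0$. The first-best welfare from unit $q$ is $w(q)=\mathbb E(v(q)-z)_+$. It is nonincreasing, has integral $W^*$, and equals $v^2/(2\Delta)$ on $[\underline q,\bar q]$.

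Put $k_i=\underline q\,(\bar q/\underline q)^{i/n}$. Let $I_1=[0,k_1]$ and $I_i=[k_{i-1},k_i]$ for $2\le i\le n$. Choose $i$ with $\int_{I_i}w\ge W^*/n$, and write $k=k_{i-1}$ and $L=k_i$. Thus $L/k\le R^{1/n}$. Let $c(q)=C'(\max\{q,k\})$, and use the increasing-rate scheme
$$P'(q)=\begin{cases}c(q),&q\le(1-2a)L,\\ H,&q>(1-2a)L,\end{cases}\qquad H=\max\{C'(L),\,2(\theta_1+h'(0))\}.$$
Markov's inequality gives $\Pr(T_L>1-2a)\ge1/2$. Hence $\widetilde{P'}(L)\ge H/2$, and nobody buys more than $L$.

*Gains.* Take $q\in I_i$ with $q<(1-2a)L$, and a consumer with $z<v(q)$. If $q\ge k$, then $u'(q)>C'(q)=P'(q)$. If $q<k$, then $i=1$ and $u'(q)>\theta_0+h'(k)=C'(k)=P'(q)$. Since $P'$ is nondecreasing, in both cases she passes every point of $[0,q]$. The purchased units with positive marginal surplus therefore contribute at least
$$\int_{I_i}w-\int_{(1-2a)L}^Lw\ \ge\ \Big(\frac1n-2a\Big)W^*,$$
where we used that $w$ is nonincreasing.

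*Losses.* On $[0,k]$ we have $\widetilde{P'}\ge C'(k)\ge C'$, so no unit with negative marginal surplus is bought there. On $[0,L]$ define $\hat v(q)=v(\max\{q,k\})\in[0,\Delta]$. Then
$$k\,\hat v(k)^2\le J:=\int_0^L\hat v^2\le2\Delta W^*.$$
Since $h'$ is decreasing, $c(q)-c(y)\le\hat v(y)-\hat v(q)$ for $y\le q\le L$. Also $P'\ge c$ on $[0,L]$, and $\Pr(T_q<1-\delta)\le a/\delta$. For $q\in[k,L]$ it follows that
$$C'(q)-\widetilde{P'}(q)\le\ell(q):=\hat v((1-\delta)q)-\hat v(q)+\frac a\delta\,\hat v(k).$$
A consumer who passes $q$ has $v(q)-z>-\ell(q)$. The expected loss on unit $q$ is thus at most $\ell(q)^2/(2\Delta)$. Using $(\alpha-\beta)^2\le\alpha^2-\beta^2$ for $\alpha\ge\beta\ge0$,
$$\int_k^L\ell^2\le2\int_0^L\big[\hat v((1-\delta)q)^2-\hat v(q)^2\big]dq+\frac{2a^2}{\delta^2}L\,\hat v(k)^2\le\frac{2\delta}{1-\delta}J+2\delta J\le5\delta J.$$
Total losses are at most $5\delta W^*$. Hence $W(P)/W^*\ge1/n-2a-5\delta\ge1/n-7\delta$.

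**Part 2.** Put $M=(R/2)^{1/(n-1)}$, $\eta=M^{-1/2}$ and $\lambda=\eta/a$. The hypothesis gives $a^2M\ge4$, so $\lambda\le1/2$ and $\eta\le1/4$. Also $\eta\le\lambda$. Constants in $O(\cdot)$ now depend only on $n$.

Use the cost and utility in (A.2), with types uniform on $[1-d_1,1]$, so that $\Delta=d_1$. There are two groups, both with mean lag $a$:

- Group 1 has share $1-\lambda$ and $T\equiv1-a$.
- Group 2 has share $\lambda$, and its $T$ is $0$ with probability $a$ and $1$ otherwise.

We have $v(K_1)\ge d_1+d_2-d_{n+1}>\Delta$ and $v((1+\eta)K_n)<0$. The span is therefore at most $2K_n/K_1=R$.

Multiply all welfare by $\Delta$, so that types are counted by Lebesgue measure. In group $i$, the values of $z$ that buy more than $q$ form an initial interval of $[0,\Delta]$. Call its length $D_i(q)$. Then
$$W(P)=(1-\lambda)W_1+\lambda W_2,\qquad W_i=\int_0^\infty\Big(vD_i-\frac{D_i^2}2\Big)dq.$$
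The integrand is maximized over $[0,\Delta]$ at $D^*=\min\{v_+,\Delta\}$. Its maximum $w$ has integral $W^*$, and
$$\frac{(D^*)^2}2\le w\le\frac{v_+^2}2,\qquad vD-\frac{D^2}2\le w-\frac{(D-D^*)^2}2\quad\text{for }D\in[0,\Delta].\tag{A.10}$$

*First-best welfare.* Let $I_1=[0,(1+\eta)K_1)$ and $I_j=[(1+\eta)K_{j-1},(1+\eta)K_j)$ for $2\le j\le n$. Beyond $I_n$ we have $v<0$. On $I_j$ we have $v\le(1+2\eta)d_j$, and on $[0,K_j]$ we have $D^*\ge(1-\eta)d_j$. Since $d_j^2K_j=1$,
$$\tfrac12(1-\eta)^2(1-2\eta^2)\le\int_{I_j}w\le\tfrac12(1+\eta)(1+2\eta)^2.\tag{A.11}$$
In particular $W^*=n/2+O(\eta)$ and $n/5\le W^*\le2n$.

*The constraint imposed by group 2.* Take any scheme with $W(P)>0$. Then $P'(0)<1$, since otherwise nobody buys. With $Q$ as in Appendix A.3, put
$$b=\min\{1-P'(0),\Delta\},\qquad\bar Q=\min\{Q,2K_n\}.$$
On $[0,\bar Q)$, group 2 perceives a price of at most $1-ab$. So $D_2\ge ab-d_{n+1}$ there, and therefore
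$$ab\le|D_2-D^*|+D^*+d_{n+1}\qquad\text{on }[0,\bar Q).$$
By (A.10) and $W(P)>0$, we have $\int(D_2-D^*)^2\le2W^*/\lambda$ and $\int(D^*)^2\le2W^*$. Squaring the last display and integrating gives
$$a^2b^2\bar Q\le3\big(2W^*/\lambda+2W^*+2\eta^2\big)=O(1/\lambda).$$
Since $\eta=a\lambda$,
$$\eta^2b^2\bar Q=O(\lambda).\tag{A.12}$$

*The welfare of group 1.* Every buyer passes $0$, so $D_1\le b$. Nobody in group 1 buys more than $Q/(1-a)\le2Q$. Hence, on each $I_j$, the function $D_1$ vanishes beyond $2\bar Q$.

The first fact bounds the group's welfare on $I_j$ by $O(d_jK_jb)=O(b/d_j)$. The second bounds it by $O(d_j^2\bar Q)=O(\bar Q/K_j)$. It is therefore at most $O(m_j)$, where $m_j=\min\{b/d_j,\bar Q/K_j\}$. For $i<j$, (A.12) gives
$$m_i^2m_j\le b^2\bar Q\,K_i/K_j\le\eta^2b^2\bar Q=O(\lambda).$$
So all the $m_j$, except possibly the largest, are $O(\lambda^{1/3})$. The remaining interval contributes at most $1/2+O(\eta)$, by (A.11). Thus $W_1\le1/2+O(\lambda^{1/3})$.

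Since $W_2\le W^*$, we obtain $\mathcal E\le1/n+O(\lambda^{1/3})$. Part 2 follows because
$$\lambda^{1/3}=(a^2M)^{-1/6}\le2^{1/6}\big(a^2R^{1/(n-1)}\big)^{-1/6}.$$

**The limits.** For fixed $a$, part 2 gives $\limsup_{R\to\infty}e_U(a,R)\le1/n$ for every $n\ge2$.

Now let $R=a^{-2s}$ with $s$ not an integer, and put $n=\lceil s\rceil$. As $a\to0$, we have $a^2R^{1/n}\to0$, so part 1 gives $\liminf e_U\ge1/n$. If $n\ge2$, then $a^2R^{1/(n-1)}\to\infty$, so part 2 gives $\limsup e_U\le1/n$. If $n=1$, this upper bound is trivial. ∎
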